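# Scanning the contrastive dimension: which answers, and can they all be true?

Claude

*Autonomous unpublished manuscript*

## Abstract

The contrastive dimension estimator (CDE) of Hawke, Ma and Li counts the directions of a foreground group that are missing from a background group. It takes the two intrinsic dimensions as input. Since these are uncertain, it is natural to scan over them and inspect the resulting table. We ask which tables can appear, and whether their entries can all be true at once. Tables of exact contrastive dimensions correspond to permutations. We prove that, for every tolerance in $(0,1)$, the tables returned by CDE correspond precisely to the alternating sign matrices, each arising on an open set of inputs. Most of them therefore describe no arrangement of subspaces. We then determine how far the principal subspaces must move to make all reported overlaps exact. For an angular tolerance $\theta$ and a grid with $m$ values on its shorter side, the worst case has order $\theta^{1/m}$, with constants independent of the ambient and intrinsic dimensions. Impossible tables also arise from sampling noise alone, even when the two populations are identical.

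## 1 Introduction

Many studies compare a foreground group, such as treated cells, with a background group of controls. Contrastive dimension reduction looks for variation present only in the foreground (Abid et al., 2018). To measure how much there is, Hawke et al. (2024) defined the contrastive dimension and proposed CDE, which thresholds the principal angles between the leading eigenspaces of the two groups.

CDE must be told how many components to keep in each group. Hawke et al. note that this choice is difficult, and they support the estimator with a Lipschitz bound: changing either input by one changes the output by at most one. A careful user will run CDE over a range of inputs. We call this a *scan*.

A scan can contradict itself. At the cutoff 0.9 used by Hawke et al., a three-dimensional example (section 5) gives the following output.

| | 1 background component | 2 background components |
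|---|---|---|
| 1 foreground component | 1 | 0 |
| 2 foreground components | 1 | 1 |

The second foreground component adds nothing new relative to the smaller background, but adds something new relative to the larger one. No nested subspaces behave this way, although the table obeys the Lipschitz bound. This raises two questions: which tables can a scan produce, and how far is a scan from being true?

In this paper, we answer the first question completely. The possible tables are in bijection with alternating sign matrices, for every dimension and every tolerance in $(0,1)$. For the second, we give a repair algorithm and an example showing that its dependence on the tolerance is optimal. We also derive consequences for testing and for sampled data.

Section 2 fixes notation and reviews related work. Section 3 introduces the scan matrix and the algorithm, and section 4 states the results. Section 5 gives examples, and section 6 lists open problems. All proofs are in appendix A.

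## 2 Background

Let $V_i,W_j\subset\mathbb R^p$ be the spans of the leading $i$ foreground and $j$ background eigenvectors. The nested families $V=(V_i)_{i=0}^p$ and $W=(W_j)_{j=0}^p$ are called *flags*. For subspaces of equal dimension, $\angle$ denotes the largest principal angle, which is a metric.

**Contrastive dimension estimator (CDE).** Let $r_\theta(i,j)$ be the number of principal angles between $V_i$ and $W_j$ that are at most $\theta$. The contrastive dimension of $V_i$ relative to $W_j$ is $i-r_0(i,j)=i-\dim(V_i\cap W_j)$. With inputs $(d_x,d_y)=(i,j)$ and tolerance $\epsilon\in(0,1)$, Algorithm 2 of Hawke et al. (2024) returns
$$\hat d_{xy}(i,j)=i-r_\theta(i,j),\qquad \cos\theta=1-\epsilon .$$

**Shared subspace methods.** Thresholds on principal angles also select the joint rank in Feng et al. (2018), Sergazinov et al. (2024) and Yoon et al. (2026). Chandak and Yun (2026) study distances between principal subspaces of unequal ranks. For a single pair of subspaces, Ye and Lim (2016) express the distance to exact inclusion through principal angles.

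**Alternating sign matrices (ASMs).** An ASM is a square matrix with entries in $\{-1,0,1\}$ whose nonzero entries alternate in sign and sum to one in each row and column. Its corner sums are $r_A(i,j)=\sum_{k\le i,\,l\le j}A_{kl}$. There are $\prod_{k=0}^{p-1}(3k+1)!/(p+k)!$ ASMs of size $p$ (Zeilberger, 1996). They form the smallest lattice containing the Bruhat order on permutations (Lascoux and Schützenberger, 1996), and they index systems of rank inequalities (Weigandt, 2017). The exact relative position of two flags, however, is always a permutation.

**Approximate relative position.** Odeh et al. (1998) study pivoting and stability for the Bruhat decomposition. Onn et al. (2006) study pairs of flags over local rings, an algebraic analogue of finite precision. Dewilde and van der Veen (1993) show that the numerical ranks of the off-diagonal blocks of a triangular matrix can be attained simultaneously, with no loss in accuracy.

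To our knowledge, neither the range of the table $r_\theta$ nor its distance from an exact table has been determined.

## 3 Methods

### 3.1 The scan matrix

**Definition 1.** The *scan matrix* $A_\theta(V,W)$ is the $p\times p$ matrix with entries
$$r_\theta(i,j)-r_\theta(i-1,j)-r_\theta(i,j-1)+r_\theta(i-1,j-1).$$

Its corner sums are $r_\theta$, so it records the output of CDE for all inputs.

**Lemma 1.** $A_\theta$ is always an ASM. The matrix $A_0$ is a permutation matrix, and every permutation matrix occurs as $A_0$.

**Remark 1.** A full scan therefore lists the exact contrastive dimensions of some pair of flags if and only if $A_\theta$ has no entry $-1$.

### 3.2 Repairing a scan

**Definition 2.** Let $\mathcal S$ be the set of scanned pairs $(i,j)$. A *repair* is a pair of flags $(V',W')$ with $\dim(V'_i\cap W'_j)\ge r_\theta(i,j)$ on $\mathcal S$. Its *cost* is
$$\max_{(i,j)\in\mathcal S}\ \big[\angle(V_i,V'_i)+\angle(W_j,W'_j)\big].$$

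A repair realizes exactly every overlap that CDE reports. One always exists with cost at most $\pi/2$, namely $V'=W'=W$. A cheap repair gives a consistent table lying between two CDE tables.

**Lemma 2.** A repair of cost at most $\omega$ satisfies $r_\theta(i,j)\le\dim(V'_i\cap W'_j)\le r_\omega(i,j)$ on $\mathcal S$.

Algorithm 1 repairs a grid $\{i_1<\dots<i_m\}\times\{j_1<\dots<j_M\}$. It is block Gaussian elimination with partial pivoting, applied after a geometric rescaling. Definition 2 is symmetric in the two groups, so we may assume $m\le M$.

> **Algorithm 1: Graded Pivoting**
>
> **Input:** flags $V,W$, the grid, and $\eta\in(0,1]$. Set $i_0=0$ and $i_{m+1}=p$.
>
> 1. For $a=0,\dots,m$, let $P_a$ be the orthogonal projector onto $E_a=V_{i_{a+1}}\cap V_{i_a}^\perp$. Set $D=\sum_a\eta^{-a}P_a$.
> 2. For $t=1,\dots,M$, and within this for $a=0,\dots,m$:
>    - $R\leftarrow$ the vectors of $DW_{j_t}$ orthogonal to all previously defined spaces $F$;
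>    - $G_{at}\leftarrow$ the span of the eigenvectors of $P_RP_aP_R$ with eigenvalue at least $1/(m+1)$;
>    - $F_{at}\leftarrow P_aG_{at}$.
> 3. For each $a$, set $G_{a,M+1}=F_{a,M+1}=E_a\cap(\sum_{t\le M}F_{at})^\perp$.
>
> **Output:** $W'=W$ and $V'_{i_s}=D^{-1}\sum_{a<s}\sum_{t\le M+1}G_{at}$ for $s=1,\dots,m$, completed to a flag in any way.

## 4 Range of the estimator and sharp repair bound

Our first result is the converse of lemma 1.

**Theorem 1.** Let $p\ge1$, let $\theta\in(0,\pi/2)$, and let $V$ be a flag in $\mathbb R^p$. For every $p\times p$ ASM $A$, there is a nonempty open set of flags $W$ such that $A_\theta(V,W)=A$ and no principal angle between any $V_i$ and $W_j$ equals $\theta$.

Equivalently, for every threshold in $(0,1)$ and every ASM $A$, some orthogonal matrix has exactly $r_A(i,j)$ singular values above the threshold in its top-left $i\times j$ corner, for all $i,j$. The difficulty is that $(p-1)^2$ counts must be set with $p(p-1)/2$ parameters. For $p=9$, CDE can return 911,835,460 tables, of which 362,880 are exact tables of some pair of flags.

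The same conclusion holds in the low-rank model of Hawke et al. Thus a monotone form of their Lipschitz bound is the only constraint that a scan must obey.

**Corollary 1.** Fix $\epsilon\in(0,1)$ and $p\ge2d$. Let $T$ be a table on $\{0,\dots,d\}^2$ with $T(0,j)=0$, $T(i,0)=i$, and
$$T(i+1,j)-T(i,j)\in\{0,1\},\qquad T(i,j)-T(i,j+1)\in\{0,1\}.$$
There are $S_x,S_y\in\mathbb R^{p\times d}$ such that, for Gaussian groups with covariances $S_xS_x^\top+I$ and $S_yS_y^\top+I$, CDE returns $T$ on $\{1,\dots,d\}^2$ with probability tending to one as $n_x,n_y\to\infty$.

We turn to repairs. Call $\mathcal S$ a *chain* if it can be listed so that neither coordinate decreases. Chains can be repaired within the tolerance itself. This is a geometric form of the theorem of Dewilde and van der Veen (1993), which we include for comparison.

**Proposition 1.** If $\mathcal S$ is a chain, there is a repair of cost at most $\theta$ with $\dim(V_i'\cap W_j')=r_\theta(i,j)$ on $\mathcal S$.

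On a grid, the linear bound fails.

**Theorem 2.** Let $\theta\in(0,\pi/2)$, $1\le m\le M$, and $\Gamma=(1+\sqrt m)^{2M(m+1)}$.

(a) For every $p$, all flags and every $m\times M$ grid, there is a repair of cost at most $\Gamma^2\theta^{1/m}$. If $\Gamma\theta\le1$, algorithm 1 with $\eta=(\Gamma\theta)^{1/m}$ finds one.

(b) For every $p>m$, there are flags for which every repair on a grid containing $\{1,\dots,m\}^2$ has cost at least $\arcsin\big[(\sin\theta)^{1/m}\big]$.

The exponent $1/m$ is therefore sharp. The constant depends on the number of candidates, but not on their values or on $p$. The same exponent limits any procedure that tests the cells of a scan separately.

**Corollary 2.** Let $p=m+1$, and let each group consist of $n$ centered Gaussian observations whose covariance has fixed, distinct, positive eigenvalues. For $(i,j)=(1,2),\dots,(m-1,m),(m,1)$, let $H_{ij}$ state that the smaller of the population subspaces $V_i,W_j$ lies in the larger. For every positive sequence $\alpha_n=o(n^{-1/(2m)})$, there are populations with both of the following properties.

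- Making all $m$ hypotheses true costs at least $\alpha_n$ on $\{1,\dots,m\}^2$.
- Every level-$\beta$ test of any one hypothesis has power at most $\beta+o(1)$.

By comparison, the flags themselves can be estimated at rate $n^{-1/2}$.

Finally, impossible tables do not require specially chosen populations.

**Theorem 3.** Let the groups be independent samples of size $n$ from the same distribution $\mathcal N_p(0,\Sigma)$, and compute $A_\theta$ from the sample eigenvectors.

(a) Fix $p$, let $\Sigma$ have distinct positive eigenvalues, and let $\theta=c/\sqrt n$ with $c>0$. For every ASM $A$, the probability $\mathbb P(A_\theta=A)$ converges as $n\to\infty$. The limit is positive if and only if $A$ is symmetric.

(b) Fix $\theta\in(0,\pi/2)$, and let $\Sigma=I$ and $n>p$. The probability that $A_\theta$ is a permutation matrix tends to zero as $p\to\infty$.

Symmetric ASMs with an entry $-1$ exist for all $p\ge3$. None of these results contradicts the consistency of CDE, which requires a tolerance above the sampling error and below every nonzero population angle.

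## 5 Examples

The values below come from closed formulas; we report no experiments. Let $W_j=\operatorname{span}(e_1,\dots,e_j)$ and fix $\alpha\in(0,\pi/2)$. Starting from $u_1=e_1$, define
$$v_k=u_k\cos\alpha+e_{k+1}\sin\alpha,\qquad u_{k+1}=-u_k\sin\alpha+e_{k+1}\cos\alpha,\qquad k=1,\dots,m. \tag{1}$$
Set $V_k=\operatorname{span}(v_1,\dots,v_k)$ for $k\le m$, and complete the flag in any way.

**Example 1.** Take $p=3$, $m=2$, $\alpha=30^\circ$ and cutoff $0.9$.

| $(d_x,d_y)$ | Singular values | $\hat d_{xy}$ |
|---|---|---|
| (1, 1) | 0.866 | 1 |
| (1, 2) | 1 | 0 |
| (2, 1) | 0.968 | 1 |
| (2, 2) | 1, 0.866 | 1 |

This is the table from the introduction. Its scan matrix is the smallest ASM that is not a permutation:
$$\begin{pmatrix}0&1&0\\1&-1&1\\0&1&0\end{pmatrix}.$$

**Example 2.** The cutoff 0.9 corresponds to $\theta\approx26^\circ$. Take $\sin^m\alpha=\sin\theta$ in (1). Every chain can be repaired at cost at most $\theta$. The $m\times m$ grid requires at least $\alpha$, which is about $41^\circ$, $58^\circ$ and $67^\circ$ for $m=2$, $5$ and $10$.

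## 6 Conclusion and Future Work

A positive tolerance replaces the permutations that describe two flags by all alternating sign matrices. Outputs of CDE along a chain can be read as statements about one nearby model. Outputs on a grid can be read this way only after weakening the tolerance to order $\theta^{1/m}$ in the worst case. Several questions remain.

**Constants.** The constant in theorem 2(a) is too large to be informative at the cutoff 0.9. We do not know whether it can be made absolute, or even independent of $M$.

**Random Scans.** By theorem 1, a Haar orthogonal matrix induces a probability measure with full support on ASMs. Describing this measure would help calibrate a whole scan against noise.

**Other Designs.** We have treated chains and grids. The repair exponent of a general set $\mathcal S$ is open.

## A Proofs

By the Courant–Fischer theorem,
$$r_\theta(i,j)=\max\{\dim X:\ X\subset V_i,\ \text{every nonzero }v\in X\text{ is within angle }\theta\text{ of }W_j\}, \tag{2}$$
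and the same holds with $V_i$ and $W_j$ exchanged. We write $[i]=\{1,\dots,i\}$.

### A.1 Proofs of lemmas 1 and 2

By Lemma 1 of Robbins and Rumsey (1986), a function $r$ on $\{0,\dots,p\}^2$ is the corner sum function of an ASM if and only if
$$r(0,k)=r(k,0)=0,\qquad r(p,k)=r(k,p)=k,$$
and all its increments in either variable lie in $\{0,1\}$.

The boundary values hold for $r_\theta$. By (2), $r_\theta$ is nondecreasing in $i$. Replacing $X$ by $X\cap V_{i-1}$ shows that its increments are at most one. The argument in $j$ is the same.

The $(i,j)$ entry of $A_0$ equals $\dim(V_i\cap W_j)-\dim(V_{i-1}\cap W_j+V_i\cap W_{j-1})\ge0$. A nonnegative ASM is a permutation matrix, and coordinate flags give all of these. This proves lemma 1.

For lemma 2, we may assume $\omega<\pi/2$. Orthogonal projection onto $V_i$ is injective on $V_i'\cap W_j'$. By the triangle inequality, each nonzero vector in the image is within angle $\omega$ of $W_j$. Now apply (2). ∎

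### A.2 Proof of theorem 1

Choose coordinates with $V_i=\operatorname{span}(e_1,\dots,e_i)$, and put $\tau=\cos^2\theta\in(0,1)$. For a subspace $Y$ with orthogonal projector $P_Y$, let $H=P_Y-\tau I$, with leading $i\times i$ block $H_i$. The number of principal angles between $V_i$ and $Y$ that are at most $\theta$ equals the number of nonnegative eigenvalues of $H_i$.

Call $Y$ *regular* if every $H_i$ is nonsingular, that is, if none of these angles equals $\theta$. In that case $H=LJL^\top$ uniquely, where $L$ is lower triangular with positive diagonal and $J=\operatorname{diag}(J_1,\dots,J_p)$ has entries $\pm1$. Call $S=\{k:J_k=1\}$ the *type* of $Y$. By Sylvester's law of inertia, $H_i$ has $|S\cap[i]|$ positive eigenvalues, and $|S|=\dim Y$. The regular subspaces of type $S$ form an open subset $\Omega_S$ of the Grassmannian.

We first put free coordinates on $\Omega_S$. Related identifications appear in Poisson geometry (Foth and Lu, 2004).

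**Lemma 3.** The map $Y\mapsto L^{-1}Y$ is a homeomorphism from $\Omega_S$ onto the set of graphs $Z_K=\{z:z_{S^c}=Kz_S\}$ with $\|K\|<1$. If $u\in Y$ and $z=L^{-1}u$, then
$$\|u\|^2=(1-\tau)\,z^\top Jz. \tag{3}$$

*Proof.* We have $z^\top Jz=u^\top H^{-1}u=\|u\|^2/(1-\tau)$, which is (3). Thus $J$ is positive definite on the $|S|$-dimensional space $L^{-1}Y$. Such spaces are exactly the graphs $Z_K$ with $\|K\|<1$.

Conversely, given $Z_K$, let $E$ be the $J$-orthogonal projector onto it. Then $JE$ is symmetric, and $J$ is negative definite on $\ker E$. For $z=z_++z_-$ with $z_+\in Z_K$ and $z_-\in\ker E$,
$$z^\top J(E-\tau I)z=(1-\tau)z_+^\top Jz_+-\tau z_-^\top Jz_- .$$
So $J(E-\tau I)$ is positive definite, and equals $L^\top L$ for a unique lower triangular $L$ with positive diagonal. The matrix $LEL^{-1}=LJL^\top+\tau I$ is symmetric and idempotent, with range $Y=LZ_K$. Hence $Y$ lies in $\Omega_S$ and maps to $Z_K$.

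If we start from $Y\in\Omega_S$, then $L^{-1}P_YL=JL^\top L+\tau I$ is the $J$-orthogonal projector onto $L^{-1}Y$. The construction therefore returns the original $L$ and $Y$. Both maps are continuous. ∎

The next lemma plays the role that the converse of Cauchy interlacing (Fan and Pall, 1957) plays for eigenvalues. Here one hyperplane must control all the blocks $H_i$ at once.

**Lemma 4.** Let $S,S'\subset[p]$ satisfy $|S'|=|S|-1$ and $h_i:=|S\cap[i]|-|S'\cap[i]|\in\{0,1\}$ for all $i$. Then the members of $\Omega_S$ that contain a member of $\Omega_{S'}$ are dense in $\Omega_S$.

*Proof.* **Step 1: reduction to signs.** Let $Y\in\Omega_S$ correspond to $K$. For nonzero $z\in Z_K$, put $u=Lz$, $Y'=Y\cap u^\perp$, and
$$f_i=\sum_{k\le i}J_kz_k^2-(1-\tau)z^\top Jz,\qquad i=0,\dots,p .$$
Note that $f_0<0<f_p$. The matrix associated with $Y'$ is
$$H'=H-uu^\top/\|u\|^2=L\big(J-zz^\top/\|u\|^2\big)L^\top .$$
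Since $L$ is lower triangular, the matrix determinant lemma and (3) give $\det H_i'/\det H_i=-f_i/\|u\|^2$.

Subtracting a positive semidefinite matrix of rank at most one lowers the number of positive eigenvalues by zero or one. Hence that number drops if $f_i>0$ and is unchanged if $f_i<0$. It suffices to find $z$ with
$$f_i>0\ \text{ when }h_i=1,\qquad f_i<0\ \text{ when }h_i=0. \tag{4}$$

Since $h_0=0$ and $h_p=1$, the sequence $h$ steps up at indices $a_l$ and down at indices $b_l$, where
$$a_1<b_1<a_2<\dots<b_{t-1}<a_t .$$
Necessarily $a_l\in S$ and $b_l\notin S$. Put $a_0=0$ and $a_{t+1}=p+1$.

For $x$ in the simplex $\Delta=\{x\in\mathbb R^t:x\ge0,\ \sum_l x_l=1\}$, define $z\in Z_K$ by $z_{a_l}=x_l$, by $z_k=0$ for the other $k\in S$, and by $z_{S^c}=Kz_S$. As $f_i-f_{i-1}=J_iz_i^2$, the sequence $f$ can increase only at an index $a_l$ with $x_l>0$.

**Step 2: placing the sign changes.** Define
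$$g_l=\tfrac12(f_{b_l-1}+f_{b_l})\quad(1\le l<t),\qquad g_0=g_t=0,\qquad \phi_l=g_l-g_{l-1}\quad(1\le l\le t).$$
These are continuous functions of $x$, and $\sum_l\phi_l=0$.

We claim that $x_l=0$ implies $\phi_l\le0$. Indeed, $f$ is then nonincreasing on $\{a_{l-1},\dots,a_{l+1}-1\}$. For $1<l<t$, this gives $g_l\le g_{l-1}$. For $l=1$, it gives $g_1\le f_0<0$. For $l=t$, it gives $g_{t-1}\ge f_p>0$.

Let $\pi$ be the nearest-point projection onto $\Delta$. By Brouwer's theorem, $x\mapsto\pi(x-\phi(x))$ has a fixed point $x$. It satisfies $\langle\phi(x),x'-x\rangle\ge0$ for all $x'\in\Delta$. Hence $\phi_l=\min_k\phi_k\le0$ whenever $x_l>0$. Together with the claim, this gives $\phi_l\le0$ for all $l$. So all $\phi_l$ vanish, and all $g_l$ vanish. At this point,
$$f_{b_l-1}=z_{b_l}^2/2,\qquad f_{b_l}=-z_{b_l}^2/2 .$$
The sequence $f$ is nonincreasing on each $\{a_l,\dots,a_{l+1}-1\}$, and $f_0<0<f_p$. Therefore (4) holds provided that $z_{b_l}\ne0$ for all $l<t$.

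**Step 3: excluding ties.** Fix $b\in\{b_1,\dots,b_{t-1}\}$ and let $q=|S^c|$. Regard $x\in\mathbb R^t$ and $y=z_{S^c}\in\mathbb R^q$ as independent variables. Then $g_1,\dots,g_{t-1}$ and $y_b^2$ are $t$ linear forms in the squared coordinates.

These forms are linearly independent. The coefficient of $x_k^2$ in $g_l$ is $\mathbf 1\{k\le l\}-(1-\tau)$. In a vanishing linear combination, comparing the coefficients of $x_l^2$ and $x_{l+1}^2$ shows that $g_l$ has weight zero, and then so does $y_b^2$.

Coordinatewise squaring is finite-to-one. Hence the semialgebraic set $\{g_1=\dots=g_{t-1}=y_b=0\}$ has dimension at most $(t+q)-t=q$. It is a cone, so its part with $x\in\Delta$ has dimension at most $q-1$. For each such $(x,y)$ we have $z_S\ne0$, so the equation $Kz_S=y$ confines $K$ to an affine space of codimension $q$.

Thus the matrices $K$ admitting a solution with $z_b=0$ form a semialgebraic set of positive codimension. The union of these sets over $b$ is nowhere dense. Outside it, step 2 gives (4), and lemma 3 transfers density back to $\Omega_S$. ∎

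*Proof of theorem 1.* Let $S_j=\{i:r_A(i,j)-r_A(i-1,j)=1\}$. Then $|S_j\cap[i]|=r_A(i,j)$, so each pair $(S_j,S_{j-1})$ satisfies the hypothesis of lemma 4.

We construct $W_j\in\Omega_{S_j}$ by downward induction, starting from $W_p=\mathbb R^p$. Suppose $W_j\subset\dots\subset W_p$ have been found. Apply to all of them a rotation close to the identity that carries $W_j$ into the dense set of lemma 4. The sets $\Omega_{S_k}$ are open, so a sufficiently small rotation preserves all the types. Now choose $W_{j-1}\subset W_j$ in $\Omega_{S_{j-1}}$.

The conditions $W_j\in\Omega_{S_j}$ for all $j$ therefore define a nonempty open set of flags. On this set $r_\theta=r_A$, and no angle equals $\theta$. ∎

### A.3 Proof of corollary 1

Put $r(i,j)=i-T(i,j)$, and define on $\{0,\dots,p\}^2$
$$\tilde r(i,j)=\max\{r(\min(i,d),\min(j,d)),\ i+j-p\}.$$
This function satisfies the conditions in A.1, so it equals $r_A$ for an ASM $A$. It agrees with $r$ on $\{0,\dots,d\}^2$ because $p\ge2d$.

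Take flags from theorem 1. Let $S_x$ and $S_y$ have orthogonal columns of strictly decreasing positive lengths, whose first $i$ columns span $V_i$ and $W_i$, respectively. The leading $i$-dimensional sample eigenspaces converge to these spaces for each $i\le d$. No angle equals $\theta$, so the counts converge as well. ∎

### A.4 Proof of proposition 1

We use the indefinite-form method of Ball and Helton (1983). Call a subspace *nonnegative* if a given quadratic form $q$ is nonnegative on it.

In a finite-dimensional space, every nonnegative subspace $N$ extends to one of the largest possible dimension. To see this, split the space $q$-orthogonally as $X_+\oplus X_-$, with $q$ positive semidefinite on $X_+$ and negative definite on $X_-$. Then $N$ is a graph over a subspace of $X_+$, so $\dim N\le\dim X_+$. Adding a $q$-orthogonal complement of that subspace in $X_+$ gives a nonnegative subspace of dimension $\dim X_+$.

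On $\mathbb R^p\oplus\mathbb R^p$, take $q(v,w)=\sin^2\theta\,\|v\|^2-\|v-w\|^2$. By (2), $V_i\oplus W_j$ contains a nonnegative subspace $\{(v,P_{W_j}v):v\in X\}$ of dimension $r_\theta(i,j)$.

Append $(p,p)$ to the chain. The spaces $V_i\oplus W_j$ along the chain are nested. Successive extension gives nested nonnegative subspaces $N_{ij}\subset V_i\oplus W_j$ with $\dim N_{ij}\ge r_\theta(i,j)$. The last has dimension at least $p$ and meets $0\oplus\mathbb R^p$ trivially. It is thus the graph of a linear map $g$ with $\|g-I\|\le\sin\theta<1$.

Set $V'=gV$ and $W'=W$. Then $\angle(V_i,V_i')\le\theta$, and $N_{ij}$ projects injectively into $V_i'\cap W_j$. So this is a repair, and lemma 2 gives equality. ∎

### A.5 Proof of theorem 2

**Part (a).** If $\Gamma\theta>1$, then $\Gamma^2\theta^{1/m}>\pi/2$ and the trivial repair suffices. Otherwise, run algorithm 1 with $\eta=(\Gamma\theta)^{1/m}$. Call the spaces $F_{at}$ *blocks*, and order them as they are created.

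*The blocks.* Each block lies in a single $E_a$. Since $G_{at}$ is orthogonal to all earlier blocks, so is $F_{at}=P_aG_{at}$. The blocks therefore form an orthogonal decomposition of $\mathbb R^p$, and each $V_{i_s}$ is a sum of blocks.

In step 2, $P_RP_a$ maps $G_{at}$ onto itself. Hence $R\cap F_{at}^\perp=R\cap G_{at}^\perp$, and every nonzero $v$ in this space has $\|P_av\|^2<\|v\|^2/(m+1)$. This inequality cannot hold for all $a=0,\dots,m$. Writing $F^t=\sum_a\sum_{t'\le t}F_{at'}$, we conclude that
$$DW_{j_t}\cap(F^t)^\perp=0. \tag{5}$$

*The change of basis.* Define a linear map $U$ on each $F_{at}$ as the inverse of $P_a:G_{at}\to F_{at}$. Numbering the blocks in order, write $U=I+\sum_kN_k$, where $N_k$ equals $U-I$ on block $k$ and vanishes on the other blocks. The threshold $1/(m+1)$ gives $\|N_k\|\le\sqrt m$. The range of $N_k$ is orthogonal to block $k$ and to all earlier blocks. At most $M(m+1)$ of the $N_k$ are nonzero.

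It follows that $U=(I+N_1)(I+N_2)\cdots$ and $(I+N_k)^{-1}=I-N_k$, so $\|U^{\pm1}\|\le\sqrt\Gamma$. The same argument applies to the compression of $U$ to any sum of blocks $F$. Consequently,
$$\|P_Fv\|\ge\|v\|/\Gamma\qquad\text{for all }v\in UF. \tag{6}$$

By construction $UF^t\subset DW_{j_t}$, and (5) forces equality by dimension. Also $V'_{i_s}=D^{-1}UV_{i_s}$. So the output spaces are nested, have the correct dimensions, and satisfy
$$\dim(V'_{i_s}\cap W_{j_t})=\dim(V_{i_s}\cap F^t). \tag{7}$$

*The output is a repair.* Let $P$ be the orthogonal projector onto $V_{i_s}$. It commutes with $D$. By (2), there is a subspace $X\subset W_{j_t}$ of dimension $r_\theta(i_s,j_t)$ on which $\|(I-P)w\|\le\sin\theta\,\|w\|$. For nonzero $v=Dw\in DX$, we have $\|w\|\le\|v\|$, and therefore
$$\|(I-P)v\|\le\eta^{-m}\sin\theta\,\|w\|<\|v\|/\Gamma .$$
Suppose $\dim X>\dim(V_{i_s}\cap F^t)$. Then some nonzero $v\in DX\subset UF^t$ is orthogonal to $V_{i_s}\cap F^t$. The remaining blocks of $F^t$ lie in $V_{i_s}^\perp$, so
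$$\|P_{F^t}v\|\le\|(I-P)v\|<\|v\|/\Gamma.$$
This contradicts (6). By (7), the output is a repair.

*The cost.* For $v\in UV_{i_s}$, inequality (6) gives
$$\|(I-P)D^{-1}v\|\le\eta^s\|v\|\le\eta^s\Gamma\|Pv\|\le\eta\Gamma\|PD^{-1}v\| .$$
Hence $\tan\angle(V_{i_s},V'_{i_s})\le\Gamma\eta\le\Gamma^2\theta^{1/m}$.

**Part (b).** Use the flags (1) with $\sin^m\alpha=\sin\theta$. By induction, $v_1,\dots,v_{k-1},u_k$ is an orthonormal basis of $W_k$, and $\langle e_1,u_k\rangle=(-\sin\alpha)^{k-1}$. Hence
$$\angle(V_k,W_k)=\alpha,\qquad V_k\subset W_{k+1}\qquad(k\le m),$$
and the line $W_1$ makes angle exactly $\theta$ with $V_m$. Every repair must therefore satisfy
$$V'_k\subset W'_{k+1}\quad(k<m),\qquad W'_1\subset V'_m. \tag{8}$$

These conditions force $V'_k=W'_k$ for some $k\le m$. Indeed, if $V'_k\ne W'_k$ for all $k<m$, then $W'_{k+1}=V'_k+W'_k$ for all $k<m$. Thus $W'_m=V'_{m-1}+W'_1\subset V'_m$, so $W_m'=V_m'$. For such an index $k$, the triangle inequality gives $\angle(V_k,V'_k)+\angle(W_k,W'_k)\ge\alpha$. ∎

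### A.6 Proof of corollary 2

Give the populations the flags (1) with $\alpha=\alpha_n$. The $m$ hypotheses together are the conditions (8), so making them true costs at least $\alpha_n$.

All hypotheses except $H_{m1}$ already hold. That one becomes true after rotating the foreground population in a plane by $\theta_n=\arcsin(\sin^m\alpha_n)=o(n^{-1/2})$. The Kullback–Leibler divergence between the original and rotated samples is $O(n\theta_n^2)=o(1)$. By Pinsker's inequality, the rejection probability of any test changes by $o(1)$. ∎

### A.7 Proof of theorem 3

**Part (a).** Let $Q_{kl}$ be the inner product of the $k$th foreground and $l$th background sample eigenvectors, with signs chosen so that $Q\to I$. Write $\lambda_k$ for the eigenvalues of $\Sigma$. By Anderson (1963), in the population eigenbasis each sample eigenvector matrix is $I+n^{-1/2}B_n$, where $B_n$ converges in law to a skew-symmetric matrix with independent $\mathcal N(0,\lambda_k\lambda_l/(\lambda_k-\lambda_l)^2)$ entries above the diagonal. Hence $\sqrt n(Q-I)$ converges in law to a skew-symmetric $B$ whose entries above the diagonal have a positive joint density.

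For $i\le j$, orthogonality of $Q$ shows that $i-r_\theta(i,j)$ counts the singular values of $Q_{\le i,>j}$ above $\sin\theta$. Likewise, $i-r_\theta(j,i)$ counts those of $Q_{>j,\le i}$. Almost surely, no block $B_{\le i,>j}$ has $c$ as a singular value. By the continuous mapping theorem, the table converges in law to the symmetric table
$$r(i,j)=r(j,i)=i-\#\{\text{singular values of }B_{\le i,>j}\text{ above }c\},\qquad i\le j .$$

Now let $A$ be a symmetric ASM. Theorem 1 at the angle $\pi/6$ gives an orthogonal $Q^0$ such that each block $Q^0_{\le i,>j}$ with $i\le j$ has $i-r_A(i,j)$ singular values above $1/2$ and none equal to $1/2$. These blocks involve only entries above the diagonal. So the limiting table equals $r_A$ whenever those entries of $B$ are close to those of $2cQ^0$. This event has positive probability.

**Part (b).** Put $\tau=\cos^2\theta$. In the foreground eigenbasis, the first two background eigenvectors are distributed, up to signs, as $Z(Z^\top Z)^{-1/2}$. Here $Z$ is a $p\times2$ standard Gaussian matrix with rows $z_k^\top$. Let $C(i)$ be the $2\times2$ Gram matrix of these two eigenvectors restricted to their first $i$ coordinates. Then $r_\theta(i,2)$ counts the eigenvalues of $C(i)$ that are at least $\tau$, and $r_\theta(i,1)=\mathbf 1\{C_{11}(i)\ge\tau\}$. Moreover,
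$$C(i)-\tau I=(Z^\top Z)^{-1/2}\Big(\sum_{k\le i}z_kz_k^\top-\tau Z^\top Z\Big)(Z^\top Z)^{-1/2}.$$

Set $i(t)=\lfloor\tau p-t\sqrt p\rfloor$. By the central limit theorem, $\sqrt p\,\big(C(i(t))-\tau I\big)$ converges in law to $G-tI$, jointly for any finite set of values $t$. Here $G$ is a nondegenerate Gaussian symmetric $2\times2$ matrix. It is the same for all $t$, because the centered sums differ in only $O(\sqrt p)$ terms.

Almost surely $G_{12}\ne0$, so $\lambda_{\min}(G)<G_{11}<\lambda_{\max}(G)$. With probability arbitrarily close to one, a sufficiently wide and fine finite set contains both a value $t\in(G_{11},\lambda_{\max}(G))$ and a value $t'\in(\lambda_{\min}(G),G_{11})$. It follows that, with probability tending to one, there are $i<i'$ with
$$r_\theta(i,1)=0,\qquad r_\theta(i,2)=r_\theta(i',1)=r_\theta(i',2)=1 .$$
The entries of the second column of $A_\theta$ in rows $i+1,\dots,i'$ then sum to $-1$, so $A_\theta$ is not a permutation matrix. ∎
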